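# Slow Mixing of Stochastic Gradient Descent with Normalization and Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Equilibrium Conjecture predicts that stochastic gradient descent (SGD) with learning rate $\eta$ and weight decay $\lambda$ on a normalized network forgets its initialization in $\widetilde O(1/(\eta\lambda))$ steps. Li, Wang and Yu [1] proved this on a connected manifold of minimizers, assuming that the gradient noise excites every direction along the manifold. We show that for every architecture and almost every choice of real labels, it excites none of them. We then determine what happens instead under label noise. If the sharpness is Morse–Bott, the conjecture holds exactly when all locally flattest minimizers compute the same function. Otherwise mixing takes $\Omega((\eta\lambda)^{-3/2})$ steps. For two-layer normalized quadratic networks on generic data, the conjecture fails at every width that fits the data, and at the smallest such width the mixing time is $\Theta((\eta\lambda)^{-3/2})$. This slower phase has an implicit bias of its own. For data on a union of orthogonal subspaces of $\mathbb R^d$, it drives the worst-case test error to zero from only $d$ inputs, while the training loss, the parameter norm and the trace of the Hessian stay constant.

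## 1 Introduction

A network can keep changing long after its training loss has converged, and these changes affect its test error. For networks with normalization layers, the accepted time scale of this hidden progress is $1/(\eta\lambda)$ steps.

The output $F_z(x)$ of such a network on an input $z$ is *scale invariant* in the parameter $x\in\mathbb R^D$, meaning $F_z(cx)=F_z(x)$ for $c>0$. SGD with weight decay (SGD+WD) iterates
$$x(k+1)=(1-\eta\lambda)x(k)-\eta\nabla L_{\xi_k}(x(k)),\tag{1}$$
where the $\xi_k$ are i.i.d. indices from a finite training set. Let $L=\mathbb E L_\xi$, and let $\Sigma$ be the covariance of $\nabla L_\xi$. The usual continuous model of (1) is the SDE
$$\mathrm dx=-\eta\nabla L(x)\,\mathrm dt-\eta\lambda x\,\mathrm dt+\eta\Sigma(x)^{1/2}\,\mathrm dB.\tag{2}$$

**Conjecture 1.1** (Fast Equilibrium; Li, Lyu and Arora [2]). For each $z$, the law of $F_z(x(t))$ reaches an equilibrium that does not depend on the initialization within time $\widetilde O(1/(\eta\lambda))$.

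Li, Wang and Yu [1] showed that on this time scale, (1) and (2) follow a diffusion on a manifold $\Gamma$ of minimizers. They deduced the conjecture when the unit-norm part of $\Gamma$ is compact, connected and analytic, and the noise is *controllable*: its projections span the tangent spaces of that part. They left two problems open. One is to weaken these assumptions. The other is to explain why diffusing among minimizers should help generalization.

### 1.1 Our Results

We address both problems. Controllability turns out to be exceptional, and without it the time scale of the conjecture can be wrong by a polynomial factor.

**Theorem 1.2** (Informal version of Theorems 5.3 and 6.1). *Train the network $F_z(W)=\|W^\top z\|^2/\|W\|_F^2$ by SGD+WD with label noise.*

1. *For generic data that do not determine the network's function, and every width that fits them, the predictions remember the initialization for $\Omega((\eta\lambda)^{-3/2})$ steps. This happens inside one compact, connected, analytic manifold of minimizers. At the smallest width, the process mixes to a non-deterministic equilibrium in $O((\eta\lambda)^{-3/2})$ steps.*
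2. *Suppose the label of an input is determined by which of several orthogonal subspaces contains it. Then from almost every initialization, the test error stays at its gradient flow value for $o((\eta\lambda)^{-3/2})$ steps. After $T(\eta\lambda)^{-3/2}$ steps it is exponentially small in $T$.*

Our **main contributions** are as follows.

1. For every architecture and almost every choice of labels, the noise is orthogonal to every manifold of local minimizers (Theorem 3.1). The limiting diffusion of [1] is then an ordinary differential equation.
2. For label noise and Morse–Bott sharpness, we give a necessary and sufficient condition for the conjecture to hold from almost every initialization (Theorem 5.2). When it holds, the equilibrium is a single function. When it fails, it fails by a factor of order at least $(\eta\lambda)^{-1/2}$.
3. We prove that the exponent $3/2$ is exact for a natural network on generic data (Theorem 5.3). This network meets every assumption of the mixing theorem of [1] except controllability.
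4. We prove a generalization benefit of the slow phase that the trace of the Hessian cannot explain (Theorem 6.1). A log-determinant divergence to the teacher decreases along almost every path of the limiting diffusion, at an explicit rate.

## 2 Preliminary

**Notations.** We write $\bar x=x/\|x\|$, $g_\xi=\nabla L_\xi$ and $H=\nabla^2L$. Smooth means $C^\infty$, and $\partial$ denotes the Jacobian. A vector field $v$ acts on functions by $vG=\langle v,\nabla G\rangle$, and $[v,w]=\partial w\,v-\partial v\,w$. We set
$$h=\sqrt{\eta\lambda},\qquad k_0=\Big\lceil\frac{\ln(1/(\eta\lambda))}{\eta\lambda}\Big\rceil,\qquad k_\infty=\exp(h^{-1/3}).$$
All limits are taken in the regime of [1]: $\eta\lambda\to0$ with $\eta<2\lambda=O(1)$ and $x(0)=x_{\rm init}$ fixed. As in [1], we study mixing within one basin. We do so up to the superpolynomial horizon $k_\infty$. Except in Section 6, all results hold for both (1) and (2).

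**Assumption 2.1.** The functions $L_\xi$ and $F_z$ are smooth and scale invariant on $\mathbb R^D\setminus\{0\}$. The set $\Gamma$ is a cone and a smooth embedded submanifold. It consists of local minimizers of $L$, and $\operatorname{rank}H=D-\dim\Gamma$ on $\Gamma$. We write $\Gamma_1=\{x\in\Gamma:\|x\|=1\}$.

**Definition 2.2.** An embedded submanifold $N$ is *attracting* for a smooth vector field $v$ if $v=0$ on $N$ and, at each point of $N$, $\partial v$ has $\operatorname{codim}N$ eigenvalues with negative real part. Its *basin* is the set of points whose trajectory $\phi_t(x)$ converges to a point $\phi_\infty(x)\in N$.

The next lemma is standard (compare [16]). Appendix A contains a proof.

**Lemma 2.3.** *The basin is open, and $\phi_\infty$ is a smooth submersion onto $N$. For smooth $G$ on the basin, the function*
$$\mathcal R_vG=\int_0^\infty(G\circ\phi_t-G\circ\phi_\infty)\,\mathrm dt$$
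*is smooth and may be differentiated under the integral. It vanishes on $N$ and satisfies $v\mathcal R_vG=G\circ\phi_\infty-G$. If $G$ vanishes to order $j$ on $N$, so does $\mathcal R_vG$.*

The manifold $\Gamma$ is attracting for $-\nabla L$. We denote its basin by $U$ and its limit map by $\Phi$. This map is $1$-homogeneous and preserves the norm. On $\Gamma$, $\partial\Phi$ is the orthogonal projection onto the tangent space [1, 3].

**Theorem 2.4** ([1], Theorems 4.1 and 4.4, Lemma F.9). *Let $x_{\rm init}\in U$, and suppose that*
$$\mathrm dY=-\tfrac12Y\,\mathrm dt+\tfrac12\partial^2\Phi(Y)[\Sigma(Y)]\,\mathrm dt+\partial\Phi(Y)\Sigma(Y)^{1/2}\,\mathrm dB,\qquad Y(0)=\Phi(x_{\rm init}),\tag{3}$$
*has a global solution in $U$. For $T>0$ put*
$$t_T=\frac{\ln\big(\frac{2\lambda}{\eta}(e^{2T}-1)+1\big)}{4\eta\lambda},\qquad R_T^4=\frac\eta{2\lambda}+e^{-4\eta\lambda t_T}\Big(1-\frac\eta{2\lambda}\Big).$$
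*Then $x(t_T)/R_T\to Y(T)$ in distribution, with $t_T$ rounded down for (1). Moreover, $\mathrm d\|Y\|^2=(\operatorname{tr}\Sigma(Y)-\|Y\|^2)\,\mathrm dt$.*

## 3 Warm-up: Generic Noise Is Normal to the Manifold

We say that the noise is *normal* if $\partial\Phi\,g_\xi=0$ on $\Gamma$ for every $\xi$.

**Theorem 3.1.** *In each of the following cases, every $L_\xi$ is locally constant on every manifold of local minimizers of $L$. In particular, under Assumption 2.1 the noise is normal.*

*(a) $L_\xi(x)=\ell(f_\xi(x))-\langle y_\xi,f_\xi(x)\rangle$, where $\ell$ and the vector-valued outputs $f_\xi$ are any continuous functions, and the labels $(y_\xi)$ lie outside a Lebesgue null set. In this case the $f_\xi$ are locally constant too.*

*(b) The $L_\xi$ are any continuous functions, and the sampling probabilities lie outside a null subset of the simplex.*

*Proof.* In both cases $L=L^w:=\ell_0+\langle w,\varphi\rangle$ with $\ell_0$ and $\varphi$ continuous. In (a), $w$ lists the labels and $\varphi$ lists nonzero multiples of the $f_\xi$. In (b), $w$ lists the probabilities, $\varphi=(L_\xi)_\xi$ and $\ell_0=0$.

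For each closed ball $B\subset\mathbb R^D\setminus\{0\}$ with rational center and radius, let $m_B(w)=\min_BL^w$. This function is finite and concave, so it is differentiable almost everywhere [21, Theorem 25.5]. Fix $w$ at which all the $m_B$ are differentiable. In (b) the excluded set is a cone, so it meets the simplex in a null set. If $x$ minimizes $L^w$ over $B$, then $\varphi(x)$ is a supergradient of $m_B$ at $w$. Hence $\varphi(x)=\nabla m_B(w)$.

Now let $\Gamma$ be a manifold of local minimizers. On $\Gamma$, the continuous function $L^w$ takes values in the countable set $\{m_B(w)\}_B$, so it is locally constant. Given $x\in\Gamma$, choose $B$ such that $x$ is interior to $B$ and minimizes $L^w$ over $B$. All nearby points of $\Gamma$ also minimize $L^w$ over $B$. So $\varphi=\nabla m_B(w)$ at all of them. $\square$

Case (a) covers the square loss and cross-entropy with soft labels. The noise remains normal if we average over minibatches or add zero-mean label noise, since the stochastic gradients stay in the span of the gradients of the outputs.

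For such data, controllability fails unless $\Gamma_1$ has dimension zero. So does its weaker Lie-algebraic version [1, Assumption F.8]. The martingale term in (3) vanishes, and the limit in Theorem 2.4 is a point mass.

## 4 Limiting Diffusion for Normal Noise

**Assumption 4.1.** The noise is normal, and $\operatorname{tr}\Sigma>0$ on $\Gamma$.

By scale invariance, $x_k:=(\lambda/\eta)^{1/4}x(k)$ satisfies
$$x_{k+1}=(1-h^2)x_k-hg_{\xi_k}(x_k).\tag{4}$$
Over $h^{-2}$ steps it follows the vector field $b(x)=-x+\frac12\partial^2\Phi(x)[\Sigma(x)]$ on $\Gamma$. For $\theta\in\Gamma_1$, let $\bar b(\theta)$ be the component of $b(\theta)$ tangent to $\Gamma_1$. By homogeneity and the norm equation in Theorem 2.4, the flow of $b$ in the coordinates $\theta=\bar x$, $q=\|x\|^4$ is
$$\dot\theta=\bar b(\theta)/q,\qquad\dot q=-4q+2\operatorname{tr}\Sigma(\theta).\tag{5}$$

Let $M_1\subseteq\Gamma_1$ be attracting for $\bar b$. The case $\bar b=0$, $M_1=\Gamma_1$ is allowed. By (5), the manifold
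$$M=\{(\operatorname{tr}\Sigma(\theta)/2)^{1/4}\,\theta:\theta\in M_1\}$$
is attracting for $b$, and its basin is the cone over the basin of $M_1$. Let $\Psi$ be its limit map, and put $\Pi=\Psi\circ\Phi$. The domain $U_M$ of $\Pi$ is open.

**Where the exponent comes from.** The iterates fluctuate at distance $\sqrt h$ from $\Gamma$. At that distance the tangential part of the noise has size $\sqrt h$. One step therefore has tangential variance of order $h^3$, and motion along $M$ needs $h^{-3}=(\eta\lambda)^{-3/2}$ steps. The resulting covariance is
$$a=\mathbb E_\xi\int_0^\infty J_\xi\,e^{-tH}\Sigma e^{-tH}J_\xi^\top\,\mathrm dt,\qquad J_\xi=\partial(\partial\Pi\,g_\xi).\tag{6}$$

The following theorem is the tool for Sections 5 and 6. We prove it in Appendix B by the perturbed test function method [13, 14].

**Theorem 4.2.** *Under Assumptions 2.1 and 4.1, there is a diffusion generator $\mathcal G$ on $M$, with smooth coefficients and covariance (6), for which the following holds. Let $x_{\rm init}\in U_M$ and $y_0=\Pi(x_{\rm init})$.*

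*(a) For every $\varepsilon>0$ there is $c>0$ such that*
$$\liminf\ \mathbb P\big(\|\bar x(k)-\bar y_0\|\le\varepsilon\ \text{ for all }k_0\le k\le ch^{-3}\big)\ge1-\varepsilon.$$
*If $M$ is compact, then also $\sup_{k_0\le k\le k_\infty}\operatorname{dist}(\bar x(k),M_1)\to0$ in probability.*

*(b) Suppose the $\mathcal G$-diffusion $\widehat Y$ started at $y_0$ does not explode. Then for each $T>0$, $\bar x(\lfloor Th^{-3}\rfloor)\to\widehat Y(T)/\|\widehat Y(T)\|$ in distribution.*

*(c) Suppose $M$ is compact and connected, and the vectors $\partial\Pi\,[g_\xi,g_{\xi'}]$ span each tangent space of $M$. Then there are a law $\pi$ with smooth positive density on $M_1$ and constants $C,c>0$, all independent of $x_{\rm init}$, such that for each $T>0$*
$$\limsup\ \sup_{Th^{-3}\le k\le k_\infty}\mathcal W_1\big(\operatorname{Law}\bar x(k),\pi\big)\le Ce^{-cT}.\tag{7}$$

Here $\mathcal W_1$ is the Wasserstein distance. The drift of $\mathcal G$, and hence $\pi$, may differ between (1) and (2).

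## 5 Mixing to Equilibrium

From now on we use the square loss with label noise [6, 7, 3]. There are $n$ inputs $z_i$, and each appears in the training set twice, with labels $y_i+\sigma$ and $y_i-\sigma$, where $\sigma>0$. Put $f_i=F_{z_i}$ and $r_i=f_i-y_i$. The $2n$ losses $\frac12(r_i\mp\sigma)^2$ are sampled uniformly.

Let $\Gamma$ be a relatively open cone in $\{r=0\}$ on which the $\nabla f_i$ are linearly independent. Then Assumptions 2.1 and 4.1 hold, and $\Sigma=\sigma^2H$ on $\Gamma$. For such noise, $\partial^2\Phi[\Sigma]=-\frac{\sigma^2}2\partial\Phi\,\nabla\operatorname{tr}H$ on $\Gamma$ [3, Corollary 5.2]. Therefore
$$\bar b=-\frac{\sigma^2}4\nabla_{\Gamma_1}S,\qquad\text{where }S=\operatorname{tr}H=\frac1n\sum_i\|\nabla f_i\|^2\tag{8}$$
is the *sharpness*.

**Definition 5.1.** The process *mixes slowly* on $U$ if there are an input $z$, disjoint closed intervals $I_1,I_2$ and nonempty open sets $O_1,O_2\subset U$ with the following property. For $j=1,2$ and each $x_{\rm init}\in O_j$, there is $c>0$ such that
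$$\liminf\ \mathbb P\big(F_z(x(k))\in I_j\ \text{ for all }k_0\le k\le c(\eta\lambda)^{-3/2}\big)\ge0.99 .$$

Slow mixing contradicts Conjecture 1.1, whatever logarithmic factors are allowed.

### 5.1 A Dichotomy for General Architectures

A function is *Morse–Bott* if its critical set is a disjoint union of submanifolds and its Hessian is nondegenerate normal to them.

**Theorem 5.2.** *Suppose $\Gamma_1$ is compact and $S$ is Morse–Bott on $\Gamma_1$.*

*(a) Suppose all local minimizers of $S$ on $\Gamma_1$ compute the same function $z\mapsto F_z^*$. Then for almost every $x_{\rm init}\in U$ and every $z$, $\ \sup_{k_0\le k\le k_\infty}|F_z(x(k))-F_z^*|\to0$ in probability.*

*(b) Otherwise, the process mixes slowly on $U$.*

*Proof.* By (8), the components of the set of local minimizers of $S$ are compact attracting manifolds for $\bar b$.

For (a), recall that every gradient trajectory of a Morse–Bott function on a compact manifold converges. The stable manifolds of the other critical components have positive codimension, so they form a null set in $\Gamma_1$. Its preimage under the submersion $x\mapsto\Phi(x)/\|x\|$ is null in $U$. Outside this preimage, the second claim of Theorem 4.2(a) applies.

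For (b), take local minimizers $\theta_1,\theta_2$ and an input $z$ with $F_z(\theta_1)\ne F_z(\theta_2)$. Apply the first claim of Theorem 4.2(a) on small neighborhoods of $\theta_1$ and $\theta_2$. $\square$

### 5.2 The Exact Exponent for Quadratic Networks

Consider the normalized two-layer network of width $m$ with quadratic activation,
$$F_z(W)=\frac{\sum_{j=1}^m\langle w_j,z\rangle^2}{\|W\|_F^2}=z^\top\rho z,\qquad\rho=\frac{WW^\top}{\|W\|_F^2},\qquad W=(w_1,\dots,w_m)\in\mathbb R^{d\times m}.$$
The inputs are unit vectors, and $A_i=z_iz_i^\top$. For a $d\times d$ matrix $B$, define the vector field $X_B(W)=BW-\operatorname{tr}(B\rho)W$, which is tangent to spheres. Put $X_i=X_{A_i}$. Direct differentiation, together with $A_i^2=A_i$, gives
$$\nabla f_i=\frac{2X_i}{\|W\|_F^2},\qquad\|\nabla f_i\|^2=\frac{4f_i(1-f_i)}{\|W\|_F^2},\qquad[X_A,X_B]=X_{[B,A]}.\tag{9}$$
Let $v=\frac1n\sum_iy_i(1-y_i)$. Then $S=4v$ is constant on $\Gamma_1$, so $\bar b=0$ and we may take $M_1=\Gamma_1$. We have
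$$M=\{W\in\Gamma:\|W\|_F^4=2\sigma^2v\},\tag{10}$$
and $\Psi$ is the radial projection.

Call $y\in\mathbb R^n$ *realizable* if some width fits it, and let $m_*(y)\le d$ be the least such width. Let $N_p=dp-\frac{p(p-1)}2-1$, the dimension of the set of matrices $\rho$ of rank $p$.

**Theorem 5.3.** *Let $d\le n<N_d$ with $n\notin\{N_1,\dots,N_d\}$. For almost all inputs $z_1,\dots,z_n$, the realizable labels have positive measure, and almost every realizable $y$ has the following properties.*

*(a) Let $m\ge m_*(y)$, and let $\Gamma_1$ be any connected component of $\{r=0,\ \|W\|_F=1\}$. Then $\Gamma_1$ is a compact analytic manifold, and the process mixes slowly on its basin $U$.*

*(b) If $m=m_*(y)$, then (7) holds for every $x_{\rm init}\in U$, and some $F_z$ has positive variance under $\pi$. Thus the mixing time is $\Theta((\eta\lambda)^{-3/2})$.*

*Proof.* Almost all inputs span $\mathbb R^d$ and are pairwise non-orthogonal. They also make $I,A_1,\dots,A_n$ linearly independent, because rank-one projections span the symmetric matrices and $n\le N_d$. The realizable labels then have nonempty interior. By Sard's theorem, almost every $y$ is a regular value of $(f_1,\dots,f_n)$ on the unit sphere of $\mathbb R^{d\times m}$ for every $m$. Fix such a $y$ that is realizable.

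(a) The set $\Gamma_1$ is a compact analytic manifold of dimension $dm-1-n$. Let $W\in\Gamma_1$ have rank $p$. The unit-norm matrices with the same $\rho$ form the orbit $W\,O(m)$, which has dimension $mp-p(p+1)/2$. Its codimension in the solution set is
$$(d-p)(m-p)+N_p-n.$$
The same $\rho$ is realized at width $p$, where this count gives $N_p-n\ge0$. Since $n\ne N_p$, the codimension is positive. So $\rho$ is not constant on $\Gamma_1$, and neither is $F_z$ for some $z$. The constant function $S$ is Morse–Bott, so Theorem 5.2(b) applies.

(b) We verify the bracket condition of Theorem 4.2(c). At $W\in M$, the map $\partial\Pi$ is the orthogonal projection onto $T_WM$. By (9), the bracket of $(r_i-\sigma)\nabla f_i$ and $(r_j-\sigma)\nabla f_j$ is a nonzero multiple of $[A_i,A_j]W$ plus a vector normal to $\Gamma$. The matrices
$$[A_i,A_j]=\langle z_i,z_j\rangle(z_iz_j^\top-z_jz_i^\top)$$
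span all antisymmetric matrices.

Suppose the condition fails at $W$. Then some nonzero $u\in T_WM$ is orthogonal to $\Omega W$ for every antisymmetric $\Omega$. This says that $E=uW^\top$ is symmetric. Minimality of $m$ forces $W$ to have rank $m$, so $E\ne0$. Since $E=Wu^\top$, its range lies in the range of $\rho$. Tangency of $u$ gives $\operatorname{tr}E=0$ and $\operatorname{tr}(A_iE)=0$ for all $i$.

Hence $\rho+tE$ has trace one and fits the labels for every $t$. As $E$ is nonzero and traceless, it has a negative eigenvalue. So there is a largest $t$ with $\rho+tE\succeq0$, and at that $t$ the rank is below $m$. This contradicts $m=m_*(y)$.

Thus (7) holds. The variance claim follows because $\pi$ has full support and some $F_z$ is not constant. $\square$

The contradiction in (b) is the rank reduction step of Barvinok and Pataki [17, 18]. Here it shows that any direction missed by the noise could be used to remove a neuron.

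## 6 Generalization Benefit of the Limiting Diffusion

We keep the quadratic network and now allow large widths. Let $\mathbb R^d=\bigoplus_\nu E_\nu$ be an orthogonal decomposition, unknown to the learner, with dimensions $d_\nu$ and projections $P_\nu$. The teacher is $\rho^*=\sum_\nu\omega_\nu P_\nu$, where $\omega_\nu>0$ and $\sum_\nu\omega_\nu d_\nu=1$. Each input lies in some $E_\nu$ and has label $\omega_\nu$. The worst-case test error is
$$\operatorname{Err}(W)=\max_\nu\ \max_{z\in E_\nu,\ \|z\|=1}(F_z(W)-\omega_\nu)^2 .$$

We assume that $I,A_1,\dots,A_n$ are linearly independent and that
$$s:=\lambda_{\min}\Big(\sum_iA_i\Big)>0,\qquad\alpha:=\min\{|\langle z_i,z_j\rangle|:z_i,z_j\text{ in the same }E_\nu\}>0.$$
If some $d_\nu\ge2$, then $d_\nu$ generic inputs from each $E_\nu$ satisfy these conditions, so $n=d$ suffices.

Let $\rho_\nu$ be the diagonal block of $\rho$ on $E_\nu$, and define
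$$\Lambda(W)=-\sum_\nu\omega_\nu\ln\det(\rho_\nu/\omega_\nu).$$
If $m\ge\max_\nu d_\nu$, then $\Lambda$ is finite almost everywhere.

**Theorem 6.1.** *Run the discrete algorithm (1) from any $W_{\rm init}$ with $\Lambda_0:=\Lambda(W_{\rm init})<\infty$.*

*(a) Gradient flow from $W_{\rm init}$ converges to a point $\Phi(W_{\rm init})$ that fits the labels $y_i$. If $k_0\le k=o((\eta\lambda)^{-3/2})$, then $\operatorname{Err}(W(k))\to\operatorname{Err}(\Phi(W_{\rm init}))$ in probability. This limit is positive for almost every $W_{\rm init}$ whenever $n<\sum_\nu d_\nu(d_\nu+1)/2-1$.*

*(b) Let $\omega=\min_\nu\omega_\nu$ and $\kappa=\sigma\alpha^2(s/n)^3\,\omega^2/(\omega+4\Lambda_0)$. For all $T,\varepsilon>0$,*
$$\mathbb P\Big(\operatorname{Err}\big(W(\lfloor T(\eta\lambda)^{-3/2}\rfloor)\big)\le2\Lambda_0e^{-\kappa T}+\varepsilon\Big)\to1 .$$

With a bounded number of subspaces, exact recovery therefore needs order $d^2$ inputs at the time scale of Conjecture 1.1, and only $d$ inputs at the slower one. The improvement takes place on $M$, where the loss, the norm and the sharpness are all constant.

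**Strategy of the proof.** For block-diagonal $B$, the formula $X_B\rho=B\rho+\rho B^\top-2\operatorname{tr}(B\rho)\rho$ gives
$$X_B\Lambda=2\operatorname{tr}\big(B(\rho-\rho^*)\big),\qquad\text{and in particular}\qquad X_i\Lambda=2r_i.\tag{11}$$
Commutators of the $A_i$ are antisymmetric, so the brackets that drive the diffusion conserve $\Lambda$. Double commutators are symmetric, and they measure $\rho-\rho^*$ in directions that the data do not constrain. An exact identity shows that they dissipate $\Lambda$.

Let $\Gamma=\{r=0,\ \Lambda<\infty\}$, and let $\delta$ be the block-diagonal part of $\rho-\rho^*$. Appendix C proves the following lemma.

**Lemma 6.2** (Dissipation). *On $M$, we have $a(\mathrm d\Lambda,\mathrm d\Lambda)=0$ and $\mathcal G\Lambda\le-\sigma\alpha^2(s/n)^3\|\delta\|_F^2$.*

*Proof of Theorem 6.1.* Let $\mu$ run over the eigenvalues of $\rho_\nu$. Since $\operatorname{tr}\rho=\operatorname{tr}\rho^*$,
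$$\Lambda=\sum_\nu\sum_\mu\int_{\omega_\nu}^\mu\frac{t-\omega_\nu}t\,\mathrm dt.$$
In these integrals $t\le1$. Also $t\ge\omega/2$ if $\|\delta\|_F\le\omega/2$. It follows that
$$\omega\min\{\Lambda,\omega/4\}\le\|\delta\|_F^2\le2\Lambda,\qquad\operatorname{Err}\le\|\delta\|_F^2.\tag{12}$$
The sublevel sets of $\Lambda$ are compact on each sphere.

The $X_i$ are linearly independent wherever $\Lambda<\infty$. Indeed, each $P_\nu W$ then has rank $d_\nu$, so a block-diagonal matrix $\sum_ic_i(A_i-f_iI)$ that annihilates $W$ is zero. This forces $c=0$. Thus the setting of Section 5 applies.

(a) By (11), gradient flow decreases $\Lambda$. It therefore stays in a compact set on which the Gram matrix of the $\nabla f_i$ is uniformly positive definite. So $r$ decays exponentially, and the flow converges to a point of $\Gamma$. Theorem 4.2(a) then gives the convergence of the error.

On $\{\Lambda<\infty\}$, the map $W\mapsto(\rho_\nu)_\nu$ is a submersion into the block-diagonal symmetric matrices of trace one. Under the bound on $n$, $\Gamma$ is the preimage of an affine subspace of positive dimension, while $\{\operatorname{Err}=0\}$ is the preimage of one point. So the latter is null in $\Gamma$. Its preimage under the submersion $\Phi$ is null as well.

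(b) By Lemma 6.2, $\Lambda(\widehat Y(t))$ has no martingale part and is nonincreasing. It starts at a value at most $\Lambda_0$. So $\widehat Y$ stays in a compact set and does not explode. By (12),
$$\frac{\mathrm d}{\mathrm dt}\Lambda(\widehat Y)\le-\sigma\alpha^2(s/n)^3\,\omega\min\{\Lambda(\widehat Y),\omega/4\}\le-\kappa\Lambda(\widehat Y).$$
Hence $\operatorname{Err}(\widehat Y(T))\le2\Lambda_0e^{-\kappa T}$ almost surely. Theorem 4.2(b) finishes the proof. $\square$

## 7 Related Work

**Fast Equilibrium Conjecture.** After its formulation in [2], versions of the conjecture were proved for isolated minima by Wang and Wang [4] and for a connected analytic manifold in [1]. Li, Wang and Wang [5] removed analyticity and uniqueness of the basin, and showed that trajectories stay in their initial basin for exponentially long. These results assume non-degenerate noise. The obstruction in Theorem 5.3 lies inside one basin and involves no loss barrier. It is consistent with the synthetic experiment in [1], which injects isotropic noise.

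**Slow Dynamics Near a Manifold of Minimizers.** Drift toward small sharpness under label noise was found in [6, 7]. Li, Wang and Arora [3] derived the limit over $\eta^{-2}$ steps from Katzenberger's theorem [8], and observed that it is deterministic for label noise. Shalova, Schlichting and Peletier [9] treat other forms of noise on this time scale and a faster one.

The closest precedent for Section 4 is the work of Pashakhanloo and Koulakov [10]. Using a diffusion approximation for two-layer linear networks, they identified the mechanism by which normal fluctuations produce tangential diffusion at a rate proportional to $\eta^3$. Their diffusion rotates the hidden layer and leaves the network's function unchanged. In Theorems 5.3 and 6.1 the predictions change.

**Implicit Bias Beyond Sharpness.** Analyses of label noise such as [3, 12, 22] proceed by studying the minimizers of sharpness. Wen, Li and Ma [11] showed, through theory and experiments on other architectures, that sharpness cannot account for all of the observed generalization. Theorem 6.1 gives a provable mechanism in a case where sharpness is constant. The finite-step regularizer of [7] also has a term of order $\eta^3$. That term is linear in the noise variance, whereas our drift (20) is quadratic in it at a fixed effective learning rate.

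The identity $X_i\Lambda=2r_i$ is familiar for Bregman divergences of commuting parametrizations [20]. Here the failure of the $X_i$ to commute is what causes the progress. Worst-case errors of quadratic networks on spherical data were studied by Gilmer et al. [19].

## 8 Conclusion and Future Work

For generic labels, the motion of SGD+WD along a manifold of minimizers is deterministic on the time scale $1/(\eta\lambda)$. Under label noise, reaching a non-deterministic equilibrium can take $(\eta\lambda)^{-3/2}$ steps, and this slower phase can account for the whole gain in generalization over gradient flow.

Our results are asymptotic, and several cases remain open. Theorem 3.1 allows exceptional data, such as data with exact symmetries, and its part (a) does not cover noise from minibatch normalization statistics. We have no upper bound on the mixing time for generic labels at widths above $m_*$. Theorem 6.1 uses batch size one, a common noise level and exactly orthogonal subspaces. It would be valuable to find an analogue of Lemma 6.2 for deep networks.

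## A Omitted Proof in Section 2

*Proof of Lemma 2.3.* Near a point of $N$, take coordinates $(y,z)$ with $N=\{z=0\}$, and write $v=(v^y,v^z)$. After a linear change of $z$, the symmetric part of $\partial_zv^z$ is at most $-2c<0$ on a small box. Thus $|z_t|\le e^{-2ct}|z_0|$ and $|\dot y_t|\le C|z_t|$. Trajectories that start near the center stay in the box and converge to $N$.

We claim that for each derivative $\partial^\beta$ in the initial point, $\partial^\beta z_t$ and $\partial^\beta\dot y_t$ are $O(e^{-ct})$. Argue by induction on $|\beta|$. Since $v(y,0)=0$, every pure $y$-derivative of $v$ is $O(|z|)$. So each lower-order term in the differentiated equation contains an exponentially small factor. With $p=|\partial^\beta y_t|$ and $q=|\partial^\beta z_t|$, we obtain
$$\dot p\le|\partial^\beta\dot y_t|\le Cq+Ce^{-ct}(1+p),\qquad\dot q\le-2cq+Ce^{-ct}(1+p).$$
Gronwall's inequality applied to $1+p+Cq/(2c)$ shows that $p$ is bounded. Then $q=O(e^{-ct})$, and the claim follows.

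Consequently $\phi_t\to\phi_\infty$ exponentially fast with all derivatives, locally near $N$. This gives the smoothness of $\phi_\infty$ and $\mathcal R_vG$, and justifies differentiating under the integral. The bound on $|z_t|$ gives the statement on orders of vanishing. The map $\phi_\infty$ is the identity on $N$, so it is a submersion near $N$.

Flowing for a finite time shows that the basin is open and extends these properties to all of it. Differentiating $(\mathcal R_vG)\circ\phi_t$ at $t=0$ gives the stated equation. $\square$

## B Omitted Proofs in Section 4

We work with the rescaled process (4). Let $\mathbb A_hG(x)=\mathbb E[G(x_1)\mid x_0=x]-G(x)$. By Taylor's formula, uniformly on compact sets,
$$\mathbb A_hG=h\mathcal A_1G+h^2\mathcal A_2G+h^3\mathcal A_3G+O(h^4),$$
where
$$\mathcal A_1G=-\langle\nabla L,\nabla G\rangle,\qquad\mathcal A_2G=-\langle x,\nabla G\rangle+\tfrac12\mathbb E\,\nabla^2G[g_\xi,g_\xi],$$
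$$\mathcal A_3G=\nabla^2G[\nabla L,x]-\tfrac16\mathbb E\,\nabla^3G[g_\xi,g_\xi,g_\xi].$$
For the SDE, $\mathbb A_h$ denotes the generator. Then $g_\xi-\nabla L$ replaces $g_\xi$ in $\mathcal A_2$, we have $\mathcal A_3=0$, and sums over steps become integrals.

### B.1 Test Functions and the Generator

Write $\mathcal R=\mathcal R_{-\nabla L}$. For a smooth function $\varphi$ on an open subset of $\Gamma$, set
$$G_0=\varphi\circ\Phi,\qquad G_1=\mathcal R\mathcal A_2G_0,\qquad G_2=\mathcal R(\mathcal A_2G_1+\mathcal A_3G_0),$$
and let $\mathcal T_h\varphi=G_0+hG_1+h^2G_2$. We have $\mathcal A_1G_0=0$. Since the noise is normal, $\mathcal A_2G_0=b\varphi$ on $\Gamma$. Lemma 2.3 therefore gives
$$\mathbb A_h\mathcal T_h\varphi=h^2(b\varphi)\circ\Phi+h^3(\mathcal L\varphi)\circ\Phi+O(h^4),\qquad\mathcal L\varphi:=(\mathcal A_2G_1+\mathcal A_3G_0)|_\Gamma.\tag{13}$$

For $\varphi\in C^\infty(M)$, define
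$$\mathcal G\varphi=\mathcal L(\varphi\circ\Psi)|_M,\qquad\varphi_h=\mathcal T_h\big(\varphi\circ\Psi+h\,\mathcal R_b\mathcal L(\varphi\circ\Psi)\big).$$
Use $b(\varphi\circ\Psi)=0$, equation (13), and Lemma 2.3 for $b$. Uniformly on compact subsets of $U_M$, this yields
$$\varphi_h=\varphi\circ\Pi+O(h),\qquad\mathbb A_h\varphi_h=h^3(\mathcal G\varphi)\circ\Pi+O(h^4).\tag{14}$$

**Lemma B.1.** *The operator $\mathcal G$ is a diffusion generator with smooth coefficients and covariance (6). It is elliptic wherever the vectors $\partial\Pi\,[g_\xi,g_{\xi'}]$ span the tangent space of $M$.*

*Proof.* Let $G_0=\varphi\circ\Pi$, $\psi_\xi=g_\xi G_0$ and $w=\mathbb E\psi_\xi^2$. Each $\psi_\xi$ vanishes on $\Gamma$. Subtracting $\nabla L$ from $g_\xi$ does not change $\psi_\xi$, so the following also covers the SDE.

We have $\mathcal A_2(G_0^2)=2G_0\mathcal A_2G_0+w$. As $G_0$ is constant along gradient flow, $\mathcal R\mathcal A_2(G_0^2)=2G_0G_1+\mathcal Rw$. On $\Gamma$, where $G_1$ and the $\psi_\xi$ vanish, the product rule gives
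$$\mathcal A_2(G_0G_1)=G_0\mathcal A_2G_1,\qquad\mathcal A_3(G_0^2)=2G_0\mathcal A_3G_0.$$
At a point of $\Gamma$, gradient flow has Jacobian $e^{-tH}$, and $w$ has zero gradient and Hessian $2\mathbb E\nabla\psi_\xi\nabla\psi_\xi^\top$. Hence on $M$,
$$\mathcal G(\varphi^2)-2\varphi\,\mathcal G\varphi=\mathcal A_2\mathcal Rw=\mathbb E\int_0^\infty\nabla\psi_\xi^\top e^{-tH}\Sigma e^{-tH}\nabla\psi_\xi\,\mathrm dt.\tag{15}$$
Since $\partial\Pi\,g_\xi=0$ on $\Gamma$, we have $\nabla\psi_\xi=J_\xi^\top\nabla\varphi$ on $M$. So (15) equals $a(\mathrm d\varphi,\mathrm d\varphi)$. By polarization, $\mathcal G-\frac12\langle a,\nabla_M^2\rangle$ is a derivation of $C^\infty(M)$, and is therefore a smooth vector field.

Suppose (15) vanishes at a point. Then the integrand vanishes at $t=0$, so $g_{\xi'}\psi_\xi=0$ there for all $\xi,\xi'$. It follows that $[g_\xi,g_{\xi'}]G_0=g_\xi\psi_{\xi'}-g_{\xi'}\psi_\xi=0$. Under the spanning condition, $\mathrm d\varphi=0$ at that point. $\square$

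A smooth positive semidefinite matrix function has a locally Lipschitz square root [15, Theorem 5.2.3]. The martingale problem for $\mathcal G$ is therefore well posed up to the exit from any relatively compact open set.

### B.2 Reaching and Staying Near the Manifold

**Lemma B.2.** *There are times $k_1\le k_0$ such that $x_{k_1}\to y_0$ in probability.*

*Proof.* For normal noise, (3) is the system (5) with $-4q$ replaced by $-2q$. Its solution is global, and $Y(T)\to2^{1/4}y_0$ as $T\to\infty$. Also
$$0\le\frac\lambda\eta R_T^4-\frac12\le\frac1{2(e^{2T}-1)}.$$
By Theorem 2.4 and a diagonal argument, $x_{t_T}\to y_0$ in probability if $T\to\infty$ slowly enough. We may take $T\le\ln h^{-2}$. Since $\lambda/\eta=O(h^{-2})$, this gives $t_T\le(3\ln h^{-2}+O(1))/(4h^2)\le k_0$. $\square$

**Lemma B.3.** *Let $\mathcal K\subseteq M$ be compact and let $\varepsilon>0$ be small. Start the process at a point with $\Pi(x_0)\in\mathcal K$ and $\|x_0-\Pi(x_0)\|=o(1)$. With probability tending to one, $\|x_k-\Pi(x_k)\|<\varepsilon$ up to and including the earlier of $k_\infty$ and the exit time of $\Pi(x_k)$ from $\mathcal K$.*

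*Proof.* For small $\varepsilon$, the closed $2\varepsilon$-neighborhood $\mathcal N$ of $\mathcal K$ is a compact subset of $U_M$. Stop the process when $\Pi(x_k)\notin\mathcal K$ or $\|x_k-\Pi(x_k)\|\ge\varepsilon$. For small $h$, the stopped process stays in $\mathcal N$.

Put $L_0=L-L\circ\Phi$. On $\mathcal N$, the quantities $L_0$, $\|\nabla L\|^2$ and $\|x-\Phi(x)\|^2$ are comparable. Let $p=\mathcal R_b(\|y-\Psi(y)\|^2)$, a function of $y\in\Gamma$, and define
$$V_0=L_0^2+p\circ\Phi,\qquad V_h=L_0^2+\mathcal T_hp=V_0+O(h).$$
The function $V_0$ is nonnegative and vanishes exactly on $M$. Choose $\beta>0$ such that $V_0\ge3\beta$ on $\mathcal N\cap\{\|x-\Pi(x)\|\ge\varepsilon\}$.

By (13) and the bound $\mathcal A_2(L_0^2)=O(L_0)$,
$$\mathbb A_hV_h\le-c_1hL_0^2+Ch^2L_0-h^2\|\Phi-\Pi\|^2+Ch^3 .$$
Here $Ch^2L_0\le\frac12c_1hL_0^2+C'h^3$. For small $h$, the sum $L_0^2+\|\Phi-\Pi\|^2$ is bounded away from zero on $\mathcal N\cap\{V_h\ge\beta\}$. So on this set,
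$$\mathbb A_hV_h\le-c(hL_0^2+h^2).$$

Because the noise is normal, one step changes $V_h$ by $O(h\sqrt{L_0}+h^2)$. Let $E_h=\exp(\vartheta V_h/\sqrt h)$. Use $e^t\le1+t+t^2$ for small $|t|$, or Itô's formula for the SDE. On the same set we get
$$\frac{\mathbb A_hE_h}{E_h}\le-c\vartheta\big(\sqrt hL_0^2+h^{3/2}\big)+C\vartheta^2\big(hL_0+h^3\big).$$
Since $2hL_0\le\sqrt hL_0^2+h^{3/2}$, this is nonpositive for a small fixed $\vartheta>0$. On the rest of $\mathcal N$, $\mathbb A_hE_h\le e^{\vartheta\beta/\sqrt h}$.

By optional stopping and Markov's inequality, the probability of stopping by time $k_\infty$ with $V_h\ge2\beta$ is at most $(1+k_\infty)e^{-\vartheta\beta/\sqrt h}$. This tends to zero. $\square$

### B.3 Proof of Theorem 4.2

Restart the process at the time $k_1=o(h^{-3})$ of Lemma B.2. Let $\mathcal K$ be a compact neighborhood of $y_0$ in $M$, and stop as in Lemma B.3. Let $y_h(t)$ be the image under $\Pi$ of the stopped process after $th^{-3}$ steps, and let $t_h$ be the stopping time in these units. By (14), for each $\varphi\in C^\infty(M)$,
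$$\varphi(y_h(t))-\int_0^{t\wedge t_h}\mathcal G\varphi(y_h(u))\,\mathrm du=\text{a martingale}+O(h(1+t)).\tag{16}$$
By Lemma B.3, with probability tending to one, stopping before $k_\infty$ can only be caused by an exit from $\mathcal K$.

(a) Take $\mathcal K$ to be a small closed ball around $y_0$, and $\varphi(y)=\|y-y_0\|^2$. By (16), the probability of an exit by time $t$ is at most $Ct+o(1)$. Choose $t$ small and use Lemma B.3. The second claim is Lemma B.3 with $\mathcal K=M$.

(b) The processes $y_h$ take values in a fixed compact set. By (16), each $\varphi(y_h)$ is uniformly close to a martingale plus the integral of a bounded process. This implies tightness [14, Theorems 3.9.1 and 3.9.4]. Jumps are $O(h)$, so limit points are continuous.

Passing to the limit in (16), each limit point solves the martingale problem for $\mathcal G$ until it leaves the interior of $\mathcal K$. By uniqueness, it has the law of $\widehat Y$ until then. If $\widehat Y$ does not explode, enlarging $\mathcal K$ makes an exit by time $T+1$ arbitrarily unlikely. Lemma B.3 lets us replace $\Pi(x_k)$ by $x_k$.

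(c) By Lemma B.1, $\mathcal G$ is elliptic on a compact connected manifold. Its transition densities are thus smooth and positive. By Doeblin's theorem, $\widehat Y$ converges exponentially fast in total variation to a unique invariant law, uniformly in its starting point. Let $\pi$ be the image of this law on $M_1$.

The proof of (b) applies to any sequence of starting points that converges to a point of $M$. By compactness, the convergence is uniform over starting points within $o(1)$ of $M$. For $Th^{-3}\le k\le k_\infty$, apply the Markov property at time $k-\lfloor Th^{-3}/2\rfloor$. At that time the process is within $o(1)$ of $M$ in probability, by Lemma B.3. This gives (7). $\square$

## C Omitted Proof in Section 6

We prove Lemma 6.2. Scale-invariant functions are regarded as functions on the unit sphere. Put
$$Z=\sum_ir_iX_i,\qquad\Delta=\sum_iX_i^2,\qquad K_{ij}=X_ir_j=2\big(\operatorname{tr}(A_iA_j\rho)-f_if_j\big).$$
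On the unit sphere, $K$ is twice the Gram matrix of the $X_i$, so it is positive definite.

The flow of $-Z$ is gradient flow at a different speed, and it satisfies $\dot r=-Kr$. Write $\mathcal R_0=\mathcal R_{-Z}$. Near $\Gamma_1$ we use the coordinates $(\Phi,r)$, and Taylor coefficients in $r$ are functions of the base point. By Lemma 2.3, if $Q$ is a quadratic form in $r$ and $G=Q(r)+O(|r|^3)$, then
$$\mathcal R_0G=\int_0^\infty Q(e^{-tK}r)\,\mathrm dt+O(|r|^3).\tag{17}$$

### C.1 The Potential Has No Martingale Part

Let $V=\Lambda\circ\Phi=\Lambda\circ\Pi$, $\ \mathcal E=\Lambda-V$ and $\psi_i=X_iV$. By (11), $Z\Lambda=2|r|^2$. So (17) gives
$$\mathcal E=\mathcal R_0(2|r|^2)=r^\top K^{-1}r+O(|r|^3).$$
Hence $\psi_i=2r_i-X_i\mathcal E=O(|r|^2)$. Each $g_\xi V$ is a smooth multiple of some $\psi_i$, so (15) shows that $a(\mathrm d\Lambda,\mathrm d\Lambda)=0$.

Write $\psi_i=Q_i(r)+O(|r|^3)$, where $Q_i(r)=\frac12r^\top q_ir$ and $q_i$ is symmetric. Below, $\mathbb EQ_i$ and $\operatorname{Var}Q_i$ refer to a Gaussian vector $r\sim N(0,K/2)$. Thus
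$$\mathbb EQ_i=\tfrac14\operatorname{tr}(q_iK),\qquad\operatorname{Var}Q_i=\tfrac18\operatorname{tr}(q_iKq_iK).$$

### C.2 An Integration by Parts

The function $\Delta V=\sum_iX_i\psi_i$ vanishes on $\Gamma_1$. So $V_1:=\frac12\mathcal R_0\Delta V$ satisfies $ZV_1=\frac12\Delta V$.

**Lemma C.1.** *On $\Gamma_1$, we have $X_iV_1=-\mathbb EQ_i$ and $\Delta V_1=-\sum_i\operatorname{Var}Q_i$.*

*Proof.* For $\tau>0$, let $G=V+\tau V_1$. Since $ZV=0$, we have $\tau\Delta G-2ZG=\tau^2\Delta V_1$. Let $\chi$ be smooth and supported in a small neighborhood of a point of $\Gamma_1$. The divergence of the vector field
$$\tau\chi e^{-\mathcal E/\tau}\sum_i(X_iG)X_i$$
integrates to zero over the sphere. Using $X_i\mathcal E=2r_i-\psi_i$, this reads
$$\int\Big[\tau^2\chi\,\Delta V_1+\sum_i(\psi_i+\tau X_iV_1)\big(\chi\psi_i+\tau\operatorname{div}(\chi X_i)\big)\Big]e^{-\mathcal E/\tau}=0 .$$

Rescale $r$ by $\sqrt\tau$, divide by $\tau^{2+n/2}$, and let $\tau\to0$. Dominated convergence applies because $\mathcal E\ge c|r|^2$ on the support of $\chi$. For a measure $\mathrm dm$ on $\Gamma_1$ with smooth positive density, we obtain
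$$\int_{\Gamma_1}\Big[\chi\Big(\Delta V_1+\sum_i\big(\mathbb EQ_i^2+X_iV_1\,\mathbb EQ_i\big)\Big)+\sum_i(\mathbb EQ_i+X_iV_1)\operatorname{div}(\chi X_i)\Big]\mathrm dm=0.\tag{18}$$

First take $\chi=r_j\chi_0$. On $\Gamma_1$ we then have $\chi=0$ and $\operatorname{div}(\chi X_i)=K_{ij}\chi_0$. Since $\chi_0$ is arbitrary and $K$ is invertible, $X_iV_1=-\mathbb EQ_i$. Substituting this into (18) with arbitrary $\chi$ gives the second claim. $\square$

### C.3 The Drift of the Discrete Algorithm

Let $\gamma=2/\|W\|_F^2$. A step of (4) on input $i$, with noisy residual $e=r_i\mp\sigma$, multiplies $W$ by a positive multiple of
$$I-\gamma'e(A_i-f_iI),\qquad\gamma'=\frac{h\gamma}{1-h^2}.$$
Because $A_i$ is a projection, for small $h$ this matrix is a positive multiple of $\exp(uA_i)$, where
$$u=\ln\frac{1-\gamma'e(1-f_i)}{1+\gamma'ef_i}=-h\gamma e-\tfrac12h^2\gamma^2e^2(1-2f_i)+O(h^3).$$
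So the direction of $W$ moves exactly along the flow of $X_i$ for time $u$. The norm changes by $O(h^2)$. Expanding in $h$ gives $\mathcal A_1=-(\gamma/n)Z$ and
$$\mathcal A_2=\frac{\gamma^2}{2n}\sum_i(\sigma^2+r_i^2)\big(X_i^2-(1-2f_i)X_i\big)+(\text{a radial derivative}).\tag{19}$$

The same expansion shows that $\mathcal A_3V$ is a combination of the terms $X_iV$, $X_i^2V$ and $\mathbb E[e^3\mid i]\,X_i^3V$. All three vanish on $\Gamma$. Therefore $\mathcal G\Lambda=\mathcal A_2\mathcal R\mathcal A_2V$ on $M$.

Gradient flow conserves $\gamma$, so $\mathcal R=(n/\gamma)\mathcal R_0$ on each sphere. By (19) and $\psi_i=O(|r|^2)$,
$$\mathcal R\mathcal A_2V=\gamma\sigma^2\Big(V_1-\tfrac12\sum_i(1-2y_i)\mathcal R_0\psi_i\Big)+O(|r|^3).$$
This function vanishes on the cone $\Gamma$, so its radial derivative vanishes there. The $O(|r|^3)$ term is annihilated on $\Gamma$ by the second-order operator $\mathcal A_2$. The first derivatives of $\mathcal R_0\psi_i$ also vanish on $\Gamma$. Applying (19) again, we find
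$$\mathcal G\Lambda=\frac{\gamma^3\sigma^4}{2n}\Big(\Delta V_1-\sum_i(1-2y_i)\big(X_iV_1+\tfrac12\Delta\mathcal R_0\psi_i\big)\Big).$$

By (17), on $\Gamma_1$,
$$\tfrac12\Delta\mathcal R_0\psi_i=\tfrac12\int_0^\infty\operatorname{tr}\big(Ke^{-tK}q_ie^{-tK}K\big)\,\mathrm dt=\tfrac14\operatorname{tr}(q_iK)=\mathbb EQ_i .$$
Lemma C.1 now yields the exact dissipation identity
$$\mathcal G\Lambda=-\frac{\gamma^3\sigma^4}{2n}\sum_i\operatorname{Var}Q_i.\tag{20}$$

### C.4 A Lower Bound on the Dissipation

On $\Gamma_1$, let $B_{ijl}=[X_i,[X_j,X_l]]V$. We evaluate this quantity in two ways.

First, $\mathrm d\psi_i=0$ on $\Gamma_1$, so
$$B_{ijl}=X_iX_j\psi_l-X_iX_l\psi_j=(Kq_lK)_{ij}-(Kq_jK)_{il}.$$
It follows that
$$\sum_{i,j,l}B_{ijl}^2\le4\sum_l\|Kq_lK\|_F^2\le32\|K\|^2\sum_l\operatorname{Var}Q_l.\tag{21}$$

Second, $\mathrm d\mathcal E=0$ on $\Gamma_1$, so we may replace $V$ by $\Lambda$ in the definition of $B_{ijl}$. By (9) and (11),
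$$B_{ijl}=2\operatorname{tr}\big(\delta\,[A_i,[A_j,A_l]]\big)=-4\langle z_j,z_l\rangle\,z_j^\top[\delta,A_i]z_l .$$
The last factor vanishes unless $z_j$ and $z_l$ lie in the same subspace. Since $z_i^\top\delta z_i=r_i=0$, we also have $\|[\delta,A_i]\|_F^2=2\|\delta z_i\|^2$. Using $\sum_jA_j\succeq sI$ three times,
$$\sum_{i,j,l}B_{ijl}^2\ge16\alpha^2s^2\sum_i\|[\delta,A_i]\|_F^2\ge32\alpha^2s^3\|\delta\|_F^2.\tag{22}$$

Finally, $\|K\|\le\operatorname{tr}K=2nv$, and (10) gives $\gamma^3\sigma^4=2\sqrt2\,\sigma v^{-3/2}$ on $M$. Combining (20), (21) and (22), and using $v\le1/4$,
$$\mathcal G\Lambda\le-\frac{\sqrt2\,\sigma\alpha^2s^3}{4n^3v^{7/2}}\|\delta\|_F^2\le-\sigma\alpha^2(s/n)^3\|\delta\|_F^2 .$$
This proves Lemma 6.2. $\square$
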